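# Tangent Slicing Reduces the Initial Gradient Variance of SIGReg by a Factor of the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

SIGReg matches $N$ embeddings in $\mathbb R^K$ to a Gaussian target along $M$ random directions. Raza (2026) found that Orthogonal Directional Slicing (ODS) lowers the initial slicing-gradient variance by 5.5%–28.5% and proposed canceling higher-order harmonics. We study how far this variance can be lowered, in expectation over a standard Gaussian initialization with $N>K\ge5$. Better direction sets gain little. Every rotation-invariant design with nonnegative weights retains at least a fraction $1-9M/K^2$ of the ODS variance. For large $K$, no such design of polynomial size beats independent sampling by more than a constant factor. We then construct Tangent Directional Slicing (TDS), which differentiates the residual with respect to the direction. TDS is exactly unbiased and keeps the $O(NK)$ cost per direction. For every trace-normalized Gaussian target, it lowers the initial variance by a factor of order $K$. When $M<K/6-1$, this order is optimal among rotation-invariant unbiased kernel estimators that use first directional derivatives. For a class of anisotropic targets, with large $N$ and $M$ below a small multiple of $K$, it is also optimal among adaptive unbiased estimators of comparable rank.

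## 1 Introduction

SIGReg averages a one-dimensional discrepancy over random directions (Balestriero & LeCun, 2025), so its gradient is noisy even when the embeddings are fixed. For anisotropic targets $\mathcal N(0,\Sigma)$, Raza (2026) observed that the variance of this noise at initialization tracks the number of directions that training requires. That work removes the degree-two harmonic with orthonormal frames, obtains a modest variance reduction, and identifies the higher harmonics as the remaining obstacle.

We first ask what canceling those harmonics can achieve. Let $\beta=1+N\operatorname{tr}[(\Sigma-I_K)^2]/K^2$. Independent sampling has initial variance $O(\beta/M)$. We prove that every rotation-invariant design with nonnegative weights has variance at least $c_A\beta/M$ when $M\le K^A$ and $K$ is large. At $K=M=64$, the setting of Raza's variance measurements, no such design improves on ODS by more than 14.1% for any target.

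A larger gain comes from computing more at each direction. The derivative of the empirical characteristic function with respect to the direction is a $K$-dimensional vector, yet it costs only $O(NK)$ operations, like the function itself. A covariance identity converts these derivatives into an unbiased estimate of the same objective. The resulting estimator has initial variance $O(\beta/(KM))$. We give matching lower bounds in the ranges stated in Section 4, and a variance bound that holds at every embedding matrix.

## 2 Background and related work

### 2.1 SIGReg and slicing-gradient variance

Throughout, $N>K\ge5$ and $Q=\mathcal N(0,\Sigma)$, with $\Sigma\succ0$ and $\operatorname{tr}\Sigma=K$. The frequency weight is $w(t)=e^{-\rho^2t^2}$, and $m_2=\int t^2w\,dt$. Constants $c,C>0$ depend only on $\rho$ and on their subscripts. We write $\gamma=\mathcal N(0,I_K)$ and use $\mathbb E_a$ for the uniform average over $\mathbb S^{K-1}$. Set
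$$\Sigma_0=\Sigma-I_K,\quad S_j=\operatorname{tr}\Sigma_0^j,\quad q(a)=a^\top\Sigma_0a,\quad P_a=I_K-aa^\top,\quad \beta=1+NS_2/K^2 .$$

Let $Z\in\mathbb R^{N\times K}$ have rows $z_n$ and empirical distribution $P_Z$. With $T_t(a)=e^{-t^2a^\top\Sigma a/2}$, the residual, slice loss and objective are
$$g_t(a)=\frac1N\sum_ne^{ita^\top z_n}-T_t(a),\qquad \ell(a;Z)=N\int|g_t(a)|^2w\,dt,\qquad \mathcal L(Z)=\mathbb E_a\ell(a;Z).$$
For an unbiased estimator $\widehat\Gamma$ of $\nabla\mathcal L(Z)$, define
$$\sigma^2(Z)=\mathbb E\big[\|\widehat\Gamma-\nabla\mathcal L(Z)\|_F^2\mid Z\big],\qquad V=\mathbb E\,\sigma^2(Z),$$
where the last expectation takes the rows of $Z$ IID from $\gamma$. We call $V$ the *initial variance*.

A slice has gradient $\nabla_Z\ell(a;Z)=\phi(Za,a)\,a^\top$, where
$$\phi_n(x,a)=2\int t\Big[T_t(a)\sin(tx_n)-\frac1N\sum_j\sin t(x_n-x_j)\Big]w\,dt.\tag{1}$$
Cauchy–Schwarz gives $\|\nabla_Z\ell\|_F^2\le4m_2\ell$. At initialization $\mathbb E\mathcal L\le C\beta$, because $|T_t-e^{-t^2/2}|\le t^2|q|/2$ and $\mathbb E_aq^2=2S_2/[K(K+2)]$. Independent directions therefore satisfy
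$$\sigma^2_{\rm IID}(Z)\le4m_2\mathcal L(Z)/M,\qquad V_{\rm IID}\le C\beta/M.\tag{2}$$

### 2.2 Direction designs and sliced estimators

A *design* consists of random directions $a_1,\dots,a_M$ and weights $\omega_m\ge0$ that sum to one. They are independent of $Z$ and have a rotation-invariant joint law. The estimator is $\sum_m\omega_m\nabla_Z\ell(a_m;Z)$. Examples are IID sampling, any randomly rotated point set, and ODS, which uses the columns of $M/K$ independent Haar orthogonal matrices.

To define a wider class, write
$$\mathcal L(Z)=N\iint\mathcal K\,d(P_Z-Q)^{\otimes2},\qquad \mathcal K(z,y)=\mathbb E_a\int e^{ita^\top(z-y)}w\,dt.\tag{3}$$
Given directions $a_1,\dots,a_M$ and $r\in\{0,1\}$, let $\mathcal V_r\subset L^2(\gamma)$ be the closed span of the radial functions and the functions $p(z)f(a_m^\top z)$. Here $f$ is arbitrary and $p$ is a polynomial of degree at most $r$.

A *sliced estimator of order $r$* replaces $\mathcal K$ in equation 3 by a random symmetric $C^1$ kernel $\widehat{\mathcal K}$ and differentiates in $Z$. We require that:

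- the kernel and its directions are independent of $Z$;
- $\mathbb E\widehat{\mathcal K}=\mathcal K$, and $\widehat{\mathcal K}(\cdot,y)\in\mathcal V_r$ for every $y$;
- the kernel and its gradient are bounded by a fixed polynomial times a square-integrable random variable.

The estimator is *invariant* if the law of $\widehat{\mathcal K}$ is rotation invariant. Order zero already allows signed weights, importance sampling and products of different slices.

### 2.3 Variance reduction for sliced objectives

Orthonormal frames were proposed for sliced distances by Rowland et al. (2019). Sisouk et al. (2025) and Petrovic et al. (2026) recommend them in high dimension, and the latter compute their variance. Control variates remove low-degree components (Nguyen & Ho, 2024; Leluc et al., 2024). These methods and quasi-Monte Carlo directions (Hertrich et al., 2024) can improve the rate in $M$, with exponents that depend on the dimension. Zimmermann et al. (2025) eliminate slicing noise for isotropic targets by evaluating $\mathcal K$ on all pairs, at a cost quadratic in $N$.

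Our tools have established precedents. The Gaussian covariance identity is classical (Houdré & Pérez-Abreu, 1995). It underlies second-order Poincaré inequalities (Chatterjee, 2009) and has spherical versions (Bobkov & Duggal, 2024). Ghorbani et al. (2021) showed that $M$ neural tangent features approximate functions about as well as $MK$ ordinary random features. Bouhsine (2026) multiplies random features by an exact polynomial kernel when the kernel has that product form. Our lower bounds use the rank–trace argument of Welch (1974) and the Gegenbauer-minimum argument of Bannai et al. (2015). Unbiased low-rank approximation was studied by Benzing et al. (2019). To our knowledge, the factor-$K$ reduction for sliced gradients and the matching bounds are new.

## 3 Tangent directional slicing

**Theorem 1 (Initial Variance of Tangent Slicing).** *For even $M$, the estimator TDS defined below is an invariant sliced estimator of order one. Its gradient is unbiased at every $Z$ and requires $O(MNK)$ operations plus one frequency integral. For every $\Sigma$,*
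$$V_{\rm TDS}\le\frac{C\beta}{KM}.\tag{4}$$

### 3.1 An unbiased objective from tangential derivatives

Draw $s$ uniformly from $[0,1]$. Given $s$, draw jointly Gaussian $X,X'\sim\gamma$ with $\mathbb E[XX'^\top]=sI_K$. Put $a=X/|X|$ and $b=X'/|X'|$.

**Lemma 2 (Two-Point Variance Identity).** *For every smooth $f:\mathbb S^{K-1}\to\mathbb C$,*
$$\mathbb E_a|f|^2=|\mathbb E_af|^2+\mathbb E\,\frac{\operatorname{Re}\langle\nabla_{\mathbb S}f(a),\nabla_{\mathbb S}f(b)\rangle}{|X||X'|}.$$

*Proof.* The function $F(x)=f(x/|x|)$ has gradient $\nabla_{\mathbb S}f/|x|$ and belongs to the Gaussian Sobolev space $W^{1,2}(\gamma)$. Let $F_k$ be its component of Hermite degree $k$. Mehler's formula gives
$$\mathbb E[\langle\nabla F(X),\nabla F(X')\rangle\mid s]=\sum_{k\ge1}ks^{k-1}\|F_k\|^2.$$
Integrating over $s$ yields $\operatorname{Var}F$. □

We apply the lemma to $g_t$. With $\Omega(x)=\mathbb E_a\cos(x\,a^\top e_1)$ and $\bar T_t=\mathbb E_aT_t$, its spherical mean is
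$$\bar g_t=\frac1N\sum_n\Omega(t|z_n|)-\bar T_t.$$
Its tangential gradient is $t\,u_t(a)$, where
$$u_t(a)=P_a\Big[\frac iN\sum_ne^{ita^\top z_n}z_n+t\,T_t(a)\Sigma_0a\Big].\tag{5}$$

TDS draws $M/2$ independent pairs $(X_j,X_j')$, with directions $(a_j,b_j)$, and independent frequencies $t_j$ of density $t^2w(t)/m_2$. It returns the gradient of
$$\widehat{\mathcal L}_{\rm TDS}(Z)=N\int\bar g_t^{\,2}\,w\,dt+\frac{2Nm_2}{M}\sum_{j=1}^{M/2}\frac{\operatorname{Re}\langle u_{t_j}(a_j),u_{t_j}(b_j)\rangle}{|X_j||X_j'|}.\tag{6}$$
The first term depends on $Z$ only through its $N$ row norms. The scalar functions $\Omega$ and $\bar T$ can be tabulated before training, after which this term costs as much as one ordinary slice.

In kernel form, the first term is radial in each variable. Each pair contributes the symmetrization of
$$\frac{m_2\,(P_bz)^\top(P_ay)}{|X||X'|}\cos t(a^\top y-b^\top z).\tag{7}$$
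This expression shows where the gain comes from. For independent $z,y\sim\gamma$ it has size $K^{-1/2}$, whereas the kernel of an ordinary slice fluctuates at order one.

### 3.2 Variance and angular Dirichlet energy

**Proposition 3 (Dirichlet Energy Bound).** *For every $Z$, with $\Lambda=\|Z^\top Z/N\|_{\rm op}$, TDS is unbiased and*
$$\sigma^2_{\rm TDS}(Z)\le\frac{8m_2N}{(K-2)(K-4)M}\int(1+\Lambda t^2)\,\mathbb E_a|\nabla_{\mathbb S}g_t|^2\,w\,dt.\tag{8}$$

*Proof.* Lemma 2 gives $\mathbb E\widehat{\mathcal L}_{\rm TDS}=\mathcal L$, and dominated convergence permits differentiation.

The gradient of $N\operatorname{Re}\langle u_t(a),u_t(b)\rangle$ is $H(a,b)+H(b,a)$, where $H(a,b)$ has rows
$$H_n(a,b)=\operatorname{Re}\Big[ie^{itb^\top z_n}\big(\bar v+it(z_n^\top\bar v)\,b\big)\Big],\qquad v=P_bu_t(a).\tag{9}$$
Since $v\perp b$,
$$\|H(a,b)\|_F^2\le N|v|^2+t^2\sum_n|z_n^\top v|^2\le N(1+\Lambda t^2)|u_t(a)|^2.\tag{10}$$
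The first term of equation 6 is deterministic, the pairs are independent, and $(X,X')$ is exchangeable. Hence
$$\sigma^2_{\rm TDS}(Z)\le\frac{8m_2^2}{M}\,\mathbb E\frac{\|H(a,b)\|_F^2}{|X|^2|X'|^2}.\tag{11}$$
By rotation invariance, $a$ is uniform and independent of $(|X|,|X'|)$. Moreover,
$$\mathbb E\big[|X|^{-2}|X'|^{-2}\big]\le\mathbb E|X|^{-4}=\frac1{(K-2)(K-4)}.$$
Substituting equation 10 and the density of $t$ proves equation 8. □

*Proof of Theorem 1.* Polarizing Lemma 2 shows that the TDS kernel has mean $\mathcal K$. Equation 7 shows that it is invariant and of order one. Equations 5 and 9 use a bounded number of matrix–vector and outer products, so a pair costs $O(NK+K^2)=O(NK)$.

Fix $a,b,t$, and let $Z$ be standard Gaussian. The vector $P_az_n$ is centered and independent of $a^\top z_n$, so
$$\mathbb E|u_t(a)|^2=\frac{K-1}N+t^2T_t(a)^2|P_a\Sigma_0a|^2.$$
Split $u_t(a)$ into its $n$th summand and the remainder. The remainder is independent of $z_n$ and has second moment at most $\mathbb E|u_t(a)|^2$. Since $\mathbb E[|P_az_n|^2|P_bz_n|^2]\le K^2-1$ and $N\ge K+1$,
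$$\mathbb E|z_n^\top v|^2\le2\,\mathbb E|u_t(a)|^2+\frac{2(K^2-1)}{N^2}\le4\,\mathbb E|u_t(a)|^2.$$
Insert this into the first inequality of equation 10, and then into equation 11. Using $\mathbb E_a|\Sigma_0a|^2=S_2/K$ gives
$$V_{\rm TDS}\le\frac{8m_2}{(K-2)(K-4)M}\int(1+4t^2)\Big[(K-1)t^2+\frac{NS_2}Kt^4\Big]w\,dt,$$
which implies equation 4. □

Away from initialization, the Dirichlet energy can be bounded by the loss.

**Proposition 4 (Loss-Proportional Variance).** *Suppose $|z_n|^2\le BK$ for all $n$, where $B\ge1$. Then*
$$\sigma^2_{\rm TDS}(Z)\le\frac{CB^2(1+\Lambda)}{K}\,\frac{\mathcal L(Z)}M\,\log^5\!\Big(e+\frac N{\mathcal L(Z)}\Big).$$

While $B$ and $\Lambda$ stay bounded, this improves the guarantee in equation 2 by a factor $K$ up to logarithms. At isotropy we can also give a numerical constant.

**Proposition 5 (Isotropic Constant).** *Let $\Sigma=I_K$ and $\rho=1$. If $K\to\infty$ and $N/K\to\infty$, then $\limsup K\,V_{\rm TDS}/V_{\rm IID}<7$ at equal $M$.*

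The proofs are in Appendices A.2 and A.3.

## 4 Lower bounds on the initial variance

### 4.1 Sliced estimators of order zero and one

For independent uniform directions $a,a'$, define
$$\mu_k=\mathbb E(a^\top a')^{2k}\le\frac{(2k-1)!!}{K^k},\qquad \tau_k=\frac1{k!}\int t^{2k}e^{-t^2}w\,dt.$$

**Theorem 6 (Rank Barrier).** *Consider a sliced estimator of order $r$ with $M$ directions, and put $R=MK^r+1$. For every $\Sigma$ and every $k\ge1$,*
$$V\ge2k\tau_k^2\Big(\frac1R-\mu_k\Big).\tag{12}$$
*If the estimator is invariant, then also*
$$V\ge c\,\frac{NS_2}{K^2}\Big(\frac1R-\frac2{K^2}\Big).\tag{13}$$

Appendix A.4 gives the proof.

**Corollary 7 (Optimal Order).** *Let $M$ be even and $r\in\{0,1\}$. If $MK^r+1\le K^2/6$, the least initial variance among invariant estimators of order $r$ is $\Theta(\beta/(MK^r))$, uniformly in $\Sigma$ and $N$. If $NS_2\le K^2$, the same order holds without invariance for $M\le K^A$ and $K\ge K_A$, with constants depending on $A$.*

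*Proof.* Equations 2 and 4 give the upper bounds. For the first lower bound, combine equation 13 with equation 12 at $k=2$. For the second, take $k>A+1$ in equation 12. □

### 4.2 The limits of harmonic cancellation

For designs, the target's contribution persists at every polynomial budget.

**Theorem 8 (Near-Optimality of Orthogonal Frames).** *For every $\Sigma$ and every design with $M$ directions:*

*(i) if $K$ divides $M$, then $V\ge(1-9M/K^2)\,V_{\rm ODS}$;*

*(ii) if $M\le K^A$ and $K\ge K_A$, then $V\ge c_A\beta/M$.*

Appendix A.5 gives the proof. By part (i), ODS is asymptotically optimal among designs whenever $M=o(K^2)$. By part (ii) and Theorem 1, a design of size at most $K^A$ needs at least $c_AKM$ directions to match TDS with $M$ directions.

### 4.3 Adaptive estimators

The preceding bounds assume that the directions are chosen without seeing $Z$. We now remove this assumption, together with the kernel form. Say that $\widehat\Gamma$ has *angular rank at most $R$* if there is a random subspace $W$ of dimension at most $R$ such that row $n$ of $\widehat\Gamma$ lies in $W+\mathbb Rz_n$ for every $n$.

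Any linear combination of $M$ slice gradients has angular rank at most $M$, however its directions and weights are chosen. By equation 9, TDS has angular rank at most $3M$.

**Theorem 9 (Adaptive Lower Bound).** *Let $\Sigma\ne I_K$ and $r_\Sigma=S_2/\|\Sigma_0\|_{\rm op}^2$. Every unbiased estimator of angular rank at most $R$, with arbitrary dependence on $Z$ and $\Sigma$, satisfies*
$$V\ge\frac{NS_2}{K^4}\Big(\frac{c\,r_\Sigma}R-C\Big)-\frac CK.$$
*In particular, if $r_\Sigma\ge\theta K$, $NS_2\ge K^3$ and $R\le c'\theta K$, then $V\ge c'\theta\beta/(KR)$.*

Appendix A.6 gives the proof. For example, let half the eigenvalues of $\Sigma$ equal $1/2$ and half equal $3/2$, and let $N\ge4K^2$. For $M\le cK$, TDS is then within a constant factor of every unbiased estimator of angular rank $3M$.

## 5 Discussion and limitations

Our results concern gradient variance. We have run no experiments, and we do not prove that TDS lowers the empirical training threshold $M^*$ of Raza (2026). Proposition 5 compares equal numbers of directions, and a TDS direction uses a constant factor more matrix–vector products than an ordinary slice. The estimated loss in equation 6 can be negative.

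Away from initialization, Proposition 4 improves an upper bound and is not a pointwise comparison with IID sampling. It gives no gain once the embeddings develop an eigenvalue of order $K$, as they would near a strongly spiked target. The lower bounds apply at Gaussian initialization to unbiased estimators of the stated forms. They are not lower bounds on running time.

## 6 Conclusion

In high dimension and at polynomial budgets, rotation-invariant designs with nonnegative weights lower the initial SIGReg gradient variance by at most a constant factor. Tangential derivatives lower it by a factor of order $K$, for every trace-normalized Gaussian target and at the same order of cost. This factor is optimal in the ranges of Corollary 7 and Theorem 9.

## A Proofs

Let $h_k$ be the orthonormal Hermite polynomials. Let $G_j$ be the Gegenbauer polynomials of $\mathbb S^{K-1}$, normalized by $G_j(1)=1$. We use the expansion
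$$e^{itx}=e^{-t^2/2}\sum_k\frac{(it)^k}{\sqrt{k!}}h_k(x).\tag{14}$$

### A.1 Three preliminary lemmas

**Lemma 10 (Target Coupling).** *The function $\chi(t)=-\mathbb E_a[qT_t]$ is nonnegative, and $\chi(t)\ge ct^2S_2/K^2$ for $|t|\le1$.*

*Proof.* Since $\mathbb E_aq=0$, we have $\chi(t)=e^{-t^2/2}\mathbb E_a[q(1-e^{-t^2q/2})]\ge0$. The inequalities $x(1-e^{-x})\ge x^2/(1+|x|)$ and $q\ge-1$ give
$$q(1-e^{-t^2q/2})\ge\frac{t^2q^2}{4+q}\qquad(|t|\le1).$$
Because $S_3\le KS_2$, we have $\mathbb E_aq^3=8S_3/[K(K+2)(K+4)]\le4\mathbb E_aq^2$. Cauchy–Schwarz now yields
$$\mathbb E_a\frac{q^2}{4+q}\ge\frac{(\mathbb E_aq^2)^2}{\mathbb E_a[q^2(4+q)]}\ge\frac{\mathbb E_aq^2}8.\qquad\square$$

**Lemma 11 (Variance Decomposition).** *For a sliced estimator, put $D=\widehat{\mathcal K}-\mathcal K$ and let $z,y\sim\gamma$ be independent. Then*
$$V=\frac{4(N-1)}N\,\mathbb E\operatorname{Var}_y\nabla_zD(z,y)+N\,\mathbb E|\nabla\Phi(z)|^2,\tag{15}$$
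*where $\operatorname{Var}$ sums over coordinates and*
$$\Phi(z)=\frac{D(z,z)}N+\frac{2(N-1)}N\int D(z,y)\,d\gamma(y)-2\int D(z,y)\,dQ(y).$$

*Proof.* The first row of the gradient error is
$$\nabla_{z_1}\Big[\frac{D(z_1,z_1)}N+\frac2N\sum_{n>1}D(z_1,z_n)-2\int D(z_1,y)\,dQ(y)\Big].$$
Condition on $(D,z_1)$ and split its second moment into variance and squared mean. All $N$ rows contribute equally. □

**Lemma 12 (Angular Expansion).** *Let $\psi:\mathbb R^N\times\mathbb S^{K-1}\to\mathbb R^N$ be bounded and continuous, odd in its first argument and even in its second. Let $e_{kj}$ be the squared norm of its component of Hermite degree $2k-1$ and harmonic degree $2j$. Put $\Psi(a)=\psi(Za,a)a^\top$. For standard Gaussian $Z$ and an independent Haar orthogonal $U$,*
$$\mathbb E\langle\Psi(Ua),\Psi(Ub)\rangle_F=\sum_{k\ge1,\,j\ge0}e_{kj}f_{kj}(a^\top b),\qquad f_{kj}(s)=s^{2k}G_{2j}(s).$$
*The spherical means satisfy $\bar f_{10}=1/K$, and $0\le\bar f_{kj}\le3/K^2$ for $(k,j)\ne(1,0)$.*

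*Proof.* With $s=a^\top b$, we have $\langle\Psi(a),\Psi(b)\rangle_F=s\,\psi(Za,a)^\top\psi(Zb,b)$. The vectors $Za$ and $Zb$ are standard Gaussian with correlation $s$. Mehler's formula supplies the factor $s^{2k-1}$, and averaging over $U$ supplies $G_{2j}(s)$.

Each $f_{kj}$ is positive definite, so $\bar f_{kj}\ge0$. If $k\ge2$ or $j=1$, then $f_{kj}\le s^4$, because $|G_{2j}|\le1$ and $G_2=(Ks^2-1)/(K-1)\le s^2$. Thus $\bar f_{kj}\le\mu_2\le3/K^2$. If $k=1$ and $j\ge2$, the mean vanishes by orthogonality. □

### A.2 Proof of Proposition 4

By the Funk–Hecke formula, the degree-$j$ component of $a\mapsto e^{i\xi^\top a}$ has squared norm $d_j|c_j|^2$. Here $d_j\le\binom{K+j-1}j$ is the dimension of the harmonic space, and $c_j=\mathbb E_a[e^{i|\xi|a^\top e_1}G_j(a^\top e_1)]$. Rodrigues' formula and $j$ integrations by parts give
$$|c_j|\le\frac{|\xi|^j}{K(K+2)\cdots(K+2j-2)}.$$
With $x=|\xi|^2/K$, the squared norm is therefore at most $x^j/j!$, which is at most $e^{-j}$ for $j\ge e^2x$. The squared norms sum to one.

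Let $\mathcal D$ multiply harmonics of degree $j$ by $j$. For $p\ge1$ it follows that
$$\|\mathcal D^pe^{i\xi^\top a}\|^2\le(e^2x)^{2p}+\sum_jj^{2p}e^{-j}\le(C(p+x))^{2p}.$$
Average over $\xi=tz$ under $P_Z$ and under $Q$. The variable $|z|^2/K$ has $L^p(Q)$ norm at most $2p$, so the triangle inequality gives $\|\mathcal D^pg_t\|^{1/p}\le CpB(1+t^2)$.

Since $j(j+K-2)\le Kj^2$, Hölder's inequality gives
$$\|\nabla_{\mathbb S}g_t\|^2\le K\|\mathcal Dg_t\|^2\le K\|g_t\|^{2-2/p}\|\mathcal D^pg_t\|^{2/p}.$$
Put $L=\mathcal L/N$. A second application of Hölder's inequality yields
$$\int(1+t^2)\|\nabla_{\mathbb S}g_t\|^2w\,dt\le CKp^2B^2L^{1-1/p}\Big(\int(1+t^2)^{3p}w\,dt\Big)^{1/p}\le CKp^5B^2L^{1-1/p}.$$
Take $p=\log(e+1/L)$, so that $L^{-1/p}\le e$, and apply equation 8. □

### A.3 Proof of Proposition 5

At isotropy, $N\Phi=D(z,z)-2\int D(z,y)\,d\gamma(y)$. For both estimators its gradient has second moment $O(1/M)$. The last term of equation 15 is therefore $O(1/(NM))=o(1/(KM))$.

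An ordinary slice has kernel $\kappa(a^\top(z-y))$, where $\kappa(x)=\sqrt\pi e^{-x^2/4}$. Its mean satisfies $|\nabla_z\mathcal K|\le\|\kappa'\|_\infty/\sqrt K$. With independent standard normal scalars $x,x'$, equation 15 gives
$$MV_{\rm IID}\to4\,\mathbb E\operatorname{Var}_{x'}\kappa'(x-x')=4\pi\Big[\frac1{6\sqrt3}-\frac2{27}\Big(\frac35\Big)^{3/2}\Big]>0.247\pi.$$

For TDS, put $\alpha=t(a^\top y-b^\top z)$ and $\alpha'=t(b^\top y-a^\top z)$. Let $z^\circ,y^\circ$ be the components of $z,y$ orthogonal to $a$ and $b$. The $z$-gradient of the symmetrized kernel in equation 7 equals $m_2/(2|X||X'|)$ times
$$y^\circ(\cos\alpha+\cos\alpha')+t\,(z^{\circ\top}y^\circ)(b\sin\alpha+a\sin\alpha')+\varepsilon,$$
where $\mathbb E_{z,y}|\varepsilon|^2\le C(1+t^2)$. The expression without $\varepsilon$ has second moment $(K-2)J(t,a^\top b)$, where
$$J(t,s)=1+t^2+(1-t^2)e^{-4t^2}+(1+st^2)e^{-2(1-s)t^2}+(1-st^2)e^{-2(1+s)t^2}.$$
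As $K\to\infty$, we have $K^2/(|X|^2|X'|^2)\to1$ in $L^2$ and $a^\top b-s\to0$ in probability. Also $0\le J\le4(1+t^2)$.

Under the frequency law, $\mathbb Ee^{-\lambda t^2}=(1+\lambda)^{-3/2}$. Integrating over $s$ gives $\mathbb EJ(t,s)=\frac72-\frac{13}{50\sqrt5}$. Since $m_2^2=\pi/4$, equation 15 yields
$$\limsup KMV_{\rm TDS}\le2m_2^2\,\mathbb EJ<1.70\pi.$$
Finally, $1.70/0.247<7$. □

### A.4 Proof of Theorem 6

Let $\Pi_k$ project $L^2(\gamma)$ onto Hermite degree $k$. The space $\Pi_k\mathcal V_0$ is spanned by the functions $h_k(a_m^\top z)$ and at most one radial function. Order one adds the functions $(v^\top z)h_{k-1}(a_m^\top z)$ with $v\perp a_m$. Hence $\dim\Pi_k\mathcal V_r\le R$, and the symmetric operator $\Pi_k\widehat{\mathcal K}\Pi_k$ has rank at most $R$.

By equation 14, the mean of this operator is $\tau_k\,\mathbb E_a[h_k(a^\top\cdot)\otimes h_k(a^\top\cdot)]$. That mean has trace $\tau_k$ and squared Hilbert–Schmidt norm $\tau_k^2\mu_k$. An operator of rank at most $R$ has squared norm at least its squared trace divided by $R$. Jensen's inequality therefore gives
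$$\mathbb E\|\Pi_kD\Pi_k\|_{\rm HS}^2\ge\tau_k^2(1/R-\mu_k).$$
Expanding in both variables,
$$\mathbb E_z\operatorname{Var}_y\nabla_zD=\sum_{k,k'\ge1}k\|\Pi_kD\Pi_{k'}\|_{\rm HS}^2.$$
The first term of equation 15 now proves equation 12.

Suppose next that the estimator is invariant. Keeping the kernel and replacing $Q$ by $Q_U=\mathcal N(0,U\Sigma U^\top)$, with an independent Haar $U$, leaves $V$ unchanged. Let $\Pi$ project onto $\mathcal H=\{z^\top Az:A=A^\top,\ \operatorname{tr}A=0\}$. This is an irreducible representation of $O(K)$, of dimension $d=(K-1)(K+2)/2\ge K^2/2$. Define
$$F_U=\Pi\int\mathcal K(\cdot,y)\,dQ_U,\qquad \widehat F_U=\Pi\int\widehat{\mathcal K}(\cdot,y)\,dQ_U,\qquad \widetilde F_U=\widehat F_U-\mathbb E_U\widehat F_U.$$
Irreducibility gives $\mathbb E_UF_U=0$ and $\mathbb E_U[F_U\otimes F_U]=\|F_I\|^2\,\mathrm{Id}/d$. Thus $\mathbb E[\widetilde F_U\mid U]=F_U$.

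The vector $\widetilde F_U$ lies in $\Pi\mathcal V_r$, which has dimension at most $R$ and is independent of $U$. Projecting $F_U$ onto this space and applying Cauchy–Schwarz gives
$$\|F_I\|^4=\big(\mathbb E\langle\widetilde F_U,F_U\rangle\big)^2\le\frac Rd\,\|F_I\|^2\;\mathbb E\|\widetilde F_U\|^2.$$
Only the last term of $\Phi$ depends on $U$. Bounding a second moment below by the variance over $U$, we obtain
$$\mathbb E|\nabla\Phi|^2\ge2\,\mathbb E\|\Pi\Phi\|^2\ge8\,\mathbb E\|\widetilde F_U-F_U\|^2\ge8\Big(\frac dR-1\Big)\|F_I\|^2.$$

Finally, $\mathbb E[e^{ita^\top z}z^\top\Sigma_0z]=-t^2e^{-t^2/2}q(a)$. Lemma 10 then gives
$$\langle F_I,z^\top\Sigma_0z\rangle=\int t^2e^{-t^2/2}\chi\,w\,dt\ge cS_2/K^2.$$
Since $\|z^\top\Sigma_0z\|^2=2S_2$, we have $\|F_I\|^2\ge cS_2/K^4$. The second term of equation 15 proves equation 13. □

### A.5 Proof of Theorem 8

Apply Lemma 12 to the function $\phi$ of equation 1. Rotation invariance of the design gives
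$$V=\sum_{k,j}e_{kj}E_{kj},\qquad E_{kj}=\mathbb E\sum_{m,m'}\omega_m\omega_{m'}f_{kj}(a_m^\top a_{m'})-\bar f_{kj}.$$
Each $E_{kj}$ is a variance in the feature space of $f_{kj}$, so it is nonnegative. Since $f_{kj}(1)=1$, $f_{kj}(0)=0$ and $\sum_m\omega_m^2\ge1/M$,
$$E_{kj}\ge\frac1M+\min f_{kj}-\bar f_{kj}.\tag{16}$$

*(i)* For ODS, $E_{kj}=(1-K\bar f_{kj})/M$. This vanishes at $(k,j)=(1,0)$ and is at most $1/M$ otherwise. By equation 16 and Lemma 12, it suffices to prove $f_{kj}\ge-6/K^2$.

The case $j=0$ is immediate. For $j=1$, the function is negative only when $s^2<1/K$, so $f_{k1}\ge-K^{-k}/(K-1)$.

For $j\ge2$ we use two classical facts, valid for $K\ge3$ (Szász, 1950; DLMF, §18.14(iii)). The successive local maxima of $|G_n|$ increase from $0$ toward $1$. The last local maximum before $1$ decreases with $n$. Consequently,
$$\min G_{2j}\ge\min G_4=\min_s\frac{(K+2)(K+4)s^4-6(K+2)s^2+3}{K^2-1}=-\frac6{(K-1)(K+4)}\ge-\frac6{K^2}.$$

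*(ii)* Fix an integer $k\ge\max(A,1)$. A design is a sliced estimator of order zero, so equation 12 at degree $k+1$ gives $V\ge c_A/M$ for large $K$.

If $S_2>0$, project $\phi_n$ onto $h_{2k-1}(x_n)\,q(a)/\|q\|$ for each $n$. By equation 14 and Lemma 10,
$$e_{k1}\ge\frac{4N}{(2k-1)!\,\|q\|^2}\Big(\int t^{2k}e^{-t^2/2}\chi\,w\,dt\Big)^2\ge c_k\frac{NS_2}{K^2}.$$
Since $G_2\le s^2$, equation 16 gives $E_{k1}\ge1/M-K^{-k}/(K-1)-\mu_{k+1}$. This is at least $1/(2M)$ for large $K$. Averaging the two lower bounds on $V$ completes the proof. □

### A.6 Proof of Theorem 9

We may assume $V<\infty$. Put $\nu=\|\Sigma_0\|_{\rm op}$, $\hat z=z/|z|$ and $Y(z)=\Sigma_0z-q(\hat z)z$. Then $Y(z)\perp z$ and $|Y(z)|\le\nu|z|$. The matrix $Y$ with rows $Y_n=Y(z_n)$ satisfies $\|Y\|_{\rm op}\le2\nu\|Z\|_{\rm op}$. A superscript $\perp$ will mean that row $n$ is projected onto $z_n^\perp$.

*The rank constraint.* Write $\widehat\Gamma_n=x_n+c_nz_n$ with $x_n\in W$, and let $\Pi_W$ project onto $W$. If $|\Pi_Wz_n|^2\le|z_n|^2/2$, then $|x_n|\le\sqrt2\,|\widehat\Gamma_n^\perp|$. In that case
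$$|\langle\widehat\Gamma_n,Y_n\rangle|=|\langle x_n,\Pi_WY_n\rangle|\le\sqrt2\,|\widehat\Gamma_n^\perp|\,|\Pi_WY_n|.$$
Otherwise,
$$|\langle\widehat\Gamma_n,Y_n\rangle|\le\nu|\widehat\Gamma_n^\perp||z_n|\le\sqrt2\,\nu\,|\widehat\Gamma_n^\perp|\,|\Pi_Wz_n|.$$
Summing over $n$ and applying Cauchy–Schwarz gives
$$\langle\widehat\Gamma,Y\rangle_F^2\le2\|\widehat\Gamma^\perp\|_F^2\big(\|Y\Pi_W\|_F^2+\nu^2\|Z\Pi_W\|_F^2\big)\le10R\nu^2\|Z\|_{\rm op}^2\|\widehat\Gamma^\perp\|_F^2.$$
We have $\mathbb E\|Z\|_{\rm op}\le\sqrt N+\sqrt K$ (Davidson & Szarek, 2001), and the Gaussian Poincaré inequality gives $\operatorname{Var}\|Z\|_{\rm op}\le1$. Thus $\mathbb E\|Z\|_{\rm op}^2\le5N$. By unbiasedness and Cauchy–Schwarz,
$$\mathbb E\|\widehat\Gamma^\perp\|_F^2\ge\frac{(\mathbb E\langle\nabla\mathcal L,Y\rangle_F)^2}{50R\nu^2N}.\tag{17}$$

*The correlation with $Y$.* Conditional on $z_n$, the pairwise term of equation 1 contributes a mean gradient parallel to $z_n$. It therefore drops out of the numerator.

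For the target term, use $\operatorname{div}Y=-Kq(\hat z)$ and integrate by parts:
$$\mathbb E\big[t\sin(ta^\top z)\,a^\top Y(z)\big]=-K\,\mathbb E\big[\cos(ta^\top z)\,q(\hat z)\big]=\eta(t)\,q(a).$$
The last step substitutes $|z|^{-2}=\frac12\int_0^\infty e^{-u|z|^2/2}du$, which gives
$$\eta(t)=\frac{Kt^2}2\int_0^\infty(1+u)^{-K/2-2}e^{-t^2/(2+2u)}du\ge\frac K{K+2}\,t^2e^{-t^2/2}.$$
By Lemma 10, $|\mathbb E\langle\nabla\mathcal L,Y\rangle_F|=2N\int\eta\chi w\,dt\ge cNS_2/K^2$. Equation 17 becomes
$$\mathbb E\|\widehat\Gamma^\perp\|_F^2\ge\frac{c\,NS_2\,r_\Sigma}{K^4R}.$$

*The exact gradient.* In equation 1, split $T_t=e^{-t^2/2}+(\bar T_t-e^{-t^2/2})+(T_t-\bar T_t)$. This gives $\phi=\phi^{\rm iso}+\phi^{\rm rad}+\phi'$, with the pairwise term placed in $\phi^{\rm iso}$.

- The term $\phi^{\rm rad}$ contributes rows parallel to $z_n$.
- The estimates preceding equation 2 give $\|\phi^{\rm iso}\|^2\le C$. By Lemma 12, its contribution to $\nabla\mathcal L$ has second moment at most $C/K$.
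- The term $\phi'$ has $e_{10}=0$ and $\|\phi'\|^2\le CNS_2/K^2$. By Lemma 12, its contribution has second moment at most $CNS_2/K^4$.

Hence $\mathbb E\|(\nabla\mathcal L)^\perp\|_F^2\le C/K+CNS_2/K^4$. The first claim follows from
$$V\ge\mathbb E\|\widehat\Gamma^\perp\|_F^2-\mathbb E\|(\nabla\mathcal L)^\perp\|_F^2.$$
If $NS_2\ge K^3$, then $1/K\le NS_2/K^4$ and $\beta\le2NS_2/K^2$. This gives the second claim for sufficiently small $c'$. □
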